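# The Price of a Common Period in Multi-Agent Persistent Monitoring of Targets with Uncertain States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mobile agents on a line estimate the states of finitely many linear stochastic targets with Kalman-Bucy filters. We ask how much long-run mean squared error is added when all agents must share one period of length at most $T$. For detectable targets with positive definite process noise, the loss is $O(1/T)$, with a constant that depends on the sensor gains only through a bound on the optimal cost. This is sharp for two agents if the instance, including its gain, may depend on $T$. If the optimum is attained by $N\ge2$ agents that share no target and have individual periods, the loss is $o(T^{-2})$, and it is $O(T^{-2N/(N-1)})$ along an unbounded sequence of values of $T$. Neither rate can be improved. We construct a family with $N$ identical agents and $2N$ identical, isolated, scalar targets, find its global optimum, and determine the loss for every large period up to a constant factor. For almost every target spacing in this family, no policy with a common period is optimal and the loss is $T^{-2N/(N-1)+o(1)}$.

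## I. INTRODUCTION

A team of mobile sensors that operates indefinitely needs a plan with a finite description. In persistent monitoring, where a few agents revisit a larger number of targets to keep estimation errors small, the usual choice is a cycle that repeats forever. A longer cycle is more flexible, but has more parameters to optimize and store. The value of periodic planning therefore depends on how quickly the best cycle approaches the unrestricted optimum as its length grows.

Pinto, Andersson, Hendrickx and Cassandras [1], [2] developed this approach for Kalman-Bucy estimation. For isolated targets on a line, they showed that agents need only move at full speed or dwell. They then optimized the switching times together with one period for the whole team. The conclusion of [1] suggests studying policies in which agents share no target and keep separate periods, without quantifying the possible gain.

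The usual justification for periodic planning is qualitative. Zhao et al. [3] proved that periodic schedules come arbitrarily close to the optimum in discrete-time sensor scheduling. Analogous statements hold for fence patrolling [4] and for weighted latency on graphs [5]. A rate is known in symbolic dynamics, where periodic orbits approach the minimum average of a Lipschitz function faster than any power of the period [6]. We know of no earlier sharp rate for the model of [1].

In this work we bound the loss $\Delta(T)$ caused by a common period of length at most $T$, under the standing assumptions of [1].

1. Every instance has $\Delta(T)\le C/T$ for large $T$ (Prop. 2). There are instances with two agents and four isolated targets for which $\Delta(T)\ge1/(2T)$ while $C$ stays bounded (Prop. 10). Their sensor gain grows with $T$.
2. If a policy of the kind suggested in [1] is optimal and $N\ge2$, then $\Delta(T)=o(T^{-2})$, and $\Delta(T)=O(T^{-2N/(N-1)})$ along an unbounded sequence (Prop. 3).
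3. Both rates in item 2 are sharp for fixed instances (Props. 7 and 8). For a family of well separated pairs of stable targets, with a large fixed gain, the best policy with a large period $\tau$ loses an amount of exact order
$$\frac1{\tau^2}\sum_{j=1}^N\operatorname{dist}(\tau/\theta_j,\mathbb Z)^2,$$
where $\theta_j$ is the optimal period for pair $j$.

For a dense set of these instances, accuracy $\epsilon$ requires $\Theta(\epsilon^{-(N-1)/(2N)})$ switches per period in the parameterization of [1] (Prop. 9). With separate periods, four switches per agent give the exact optimum.

It is elementary that incommensurate cycles have no common period. The work lies in showing that no other motion avoids the loss. Our lower bounds allow irregular timing, intermediate speeds, and agents that help or replace one another.

Sec. II states the model and Sec. III proves the upper bounds. Sec. IV solves a problem with one agent and two targets globally. Sec. V assembles copies of it into the lower bounds, and Sec. VI lists the remaining questions.

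## II. PROBLEM FORMULATION

We use the model of [1]. Target $i\in\{1,\dots,M\}$ is located at $x_i\in\mathbb R$. It has drift matrix $A_i$, process noise intensity $Q_i$, observation matrix $H_i$ and measurement noise intensity $R_i\succ0$. Agent $j\in\{1,\dots,N\}$ has position $s_j(t)$, with $|\dot s_j|\le1$, and sensing radius $r_j$. The error covariances satisfy
$$\dot\Omega_i=A_i\Omega_i+\Omega_iA_i^T+Q_i-\eta_i\Omega_iG_i\Omega_i,\qquad \eta_i=\sum_j\max\Big(0,1-\frac{|s_j-x_i|}{r_j}\Big),\tag{1}$$
where $G_i=H_i^TR_i^{-1}H_i$ is the *gain*. Agent $j$ *senses* target $i$ when $|s_j-x_i|<r_j$. The targets are *isolated* if their mutual distances exceed $2\max_jr_j$.

**Assumption 1.** Each pair $(A_i,H_i)$ is detectable, and each $Q_i$ is positive definite.

This assumption is in force throughout. We fix constants such that $\|A_i\|\le\bar a$ and $\underline qI\preceq Q_i\preceq\bar qI$, with $\underline q>0$. The cost of a policy $s=(s_1,\dots,s_N)$ is
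$$J(s)=\limsup_{t\to\infty}\frac1t\int_0^tV,\qquad V=\sum_i\operatorname{tr}\Omega_i.$$
Prop. 1 will show that it does not depend on the initial covariances.

Let $J^\star$ be the infimum over all policies, and $J_{\rm per}(\tau)$ the infimum over those in which every agent is $\tau$-periodic. A multiple of a period is also a period, so the loss is
$$\Delta(T)=\inf_{\tau\le T}J_{\rm per}(\tau)-J^\star=\inf_{T/2\le\tau\le T}J_{\rm per}(\tau)-J^\star.\tag{2}$$
A policy is *decoupled* if each $s_j$ has its own period $\theta_j$ and each target is sensed by at most one of the agents. We write $\langle y\rangle$ for the distance from $y$ to the nearest integer.

We need two standard facts. The first is the duality between filtering and control [7]. Omitting the target index,
$$\xi^T\Omega(t)\xi=\min_w\Big\{z(0)^T\Omega(0)z(0)+\int_0^t\big(z^TQz+|w|^2\big)\Big\},\tag{3}$$
where $-\dot z=A^Tz-\sqrt\eta\,G^{1/2}w$ and $z(t)=\xi$. This also holds for time-varying $Q$. Thus $\Omega(t)$ increases with $\Omega(0)$ and $Q$, and decreases with $\eta$. In particular, projecting the agents onto the convex hull of the targets cannot increase the cost, and
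$$\Omega(0)\preceq BI\quad\Longrightarrow\quad\Omega(t)\preceq e^{2\bar at}(B+\bar qt)I.\tag{4}$$

The second fact is [1, Prop. 3 and proof of Prop. 4]. If $\eta_i$ is periodic and not identically zero, then (1) has a positive definite periodic solution $\bar\Omega_i$. The transition matrix $\Sigma_i$ of $A_i-\eta_i\bar\Omega_iG_i$ over one period has spectral radius less than one. In particular, $J^\star<\infty$.

## III. APPROXIMATION BY PERIODIC SCHEDULES

### A. Arbitrary instances

As in [3], we repeat a long piece of a good policy and use the fact that the filter forgets its initial condition. We need a form of this fact that involves neither the gains nor a pointwise bound on the covariances.

**Proposition 1.** *Let $\Omega_i$ and $\Omega_i'$ solve (1) under the same policy, with $\Omega_i(0)\succeq0$ and $0\preceq\Omega_i'(0)\preceq BI$. Put $\kappa_0=e^{2\bar a}(B+\bar q)/\underline q$. Then, for $t\ge1$,*
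$$\Omega_i'(t)\preceq(1+\kappa(t))\,\Omega_i(t),\qquad\kappa(t)=\kappa_0\exp\Big(-\underline q\int_1^tV^{-1}\Big),$$
*where $V=\sum_i\operatorname{tr}\Omega_i$.*

*Proof.* Take a minimizer in (3) for $\Omega_i(1)$, with value $y$. At some $t_0\in[0,1]$ it has $|z(t_0)|^2\le y/\underline q$. Set its control to zero on $[0,t_0]$. The resulting competitor for $\Omega_i'(1)$ costs at most $(1+\kappa_0)y$, which proves the claim at $t=1$.

For $t\ge1$, the matrix $(1+\kappa)\Omega_i$ solves (1) with $\eta_i$ replaced by $\eta_i/(1+\kappa)$ and $Q_i$ replaced by
$$(1+\kappa)Q_i-\kappa\,\underline q\,\Omega_i/V\succeq Q_i.$$
Monotonicity completes the proof. ∎

By the Cauchy-Schwarz inequality,
$$\int_1^tV^{-1}\ge(t-1)^2\Big/\int_0^tV.\tag{5}$$
Hence $\kappa(t)\to0$ whenever the cost is finite, and the cost is independent of the initial covariances.

**Proposition 2.** *Let $\bar J\ge J^\star+1$, and let the targets lie in an interval of length $L$. Then $\Delta(T)\le C/T$ for $T\ge T_0$. The constants $C$ and $T_0$ depend only on $\bar J,L,\bar a,\underline q,\bar q$ and the total state dimension.*

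*Proof.* Let $T\ge\max(8,2L)$ and $\lambda=J^\star+1/T$. Choose a policy with cost less than $\lambda$ that stays in the convex hull of the targets. The function $t\mapsto\int_0^t(V-\lambda)$ tends to $-\infty$. As in the rising sun lemma, move the time origin to a point where it is maximal. Then
$$\int_0^tV\le\lambda t\le\bar Jt\qquad\text{for all }t\ge0.\tag{6}$$
In particular, some $t_1\in[T/4,T/2]$ has $V(t_1)\le2\bar J$. Follow the policy on $[0,t_1]$, return all agents to their starting positions in time $L$, and repeat. The period is at most $T$.

Denote the new covariances by $\Omega_i'$ and their total trace by $V'$. Suppose $\Omega_i'(0)\preceq BI$, where $B=e^{2\bar aL}(4\bar J+\bar qL)$. With $\alpha=\underline q/(4\bar J)$, Prop. 1, (5) and (6) give
$$V'(t)\le(1+\kappa_0e^{-\alpha t})V(t),\qquad2\le t\le t_1.$$
Choose $T_0$ so that $\kappa_0e^{-\alpha T_0/4}\le1$. Then $V'(t_1)\le4\bar J$, and (4) gives $\Omega_i'(t_1+L)\preceq BI$. These estimates therefore hold in every period.

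Integration by parts and (6) give $\int_0^\infty e^{-\alpha t}V\,dt\le\bar J/\alpha$. By (4), the intervals $[0,2]$ and $[t_1,t_1+L]$ have bounded cost. Each period thus costs at most $\lambda t_1+C'$, where $C'$ depends only on the listed quantities. Hence $\Delta(T)\le(1+4C')/T$. ∎

### B. Decoupled policies

A decoupled policy can be synchronized by changing the length of every cycle slightly. The speed limit prevents an agent from running its cycle faster, but the agent can save time at a turning point.

**Proposition 3.** *Let $s$ be decoupled, with periods $\theta_j$ and finite cost. There is a constant $C$, depending on $s$ and the instance, such that for all large $\tau$,*
$$J_{\rm per}(\tau)\le J(s)+\frac C{\tau^2}\sum_j\langle\tau/\theta_j\rangle^2.\tag{7}$$
*If $s$ is optimal and $N\ge2$, then $\Delta(T)=o(T^{-2})$ and $\liminf_{T\to\infty}T^{2N/(N-1)}\Delta(T)<\infty$.*

*Proof.* Fix $j$ and place the time origin at a maximum of $s_j$. For small $h$, define a path of period $\theta_j+h$ as follows. If $h\ge0$, insert a dwell of length $h$ at time zero. If $h<0$, delete an interval $[u,u+|h|]$ that contains zero and satisfies $s_j(u)=s_j(u+|h|)$. Such an interval exists by the intermediate value theorem. No new position is visited, so the policy remains decoupled.

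Consider a target $i$ sensed by agent $j$, and append its accumulated cost to the state of (1). Let $\Phi_-$ and $\Phi_+$ be the original flows over $[-\theta_j/2,0]$ and $[0,\theta_j/2]$. Let $\Psi_h$ be the flow for time $h$, of either sign, with $\eta_i$ frozen at $\eta_i(0)$. Since $\eta_i$ is Lipschitz in time, the new period map is
$$\Phi_+\circ\Psi_h\circ\Phi_-+O(h^2),$$
uniformly near the periodic solution.

The composition is smooth in the state and in $h$. At $h=0$, its covariance component has derivative $Y\mapsto\Sigma_iY\Sigma_i^T$ at the fixed point. For small $h$ it is therefore a local contraction in a suitable norm, with a fixed point that is smooth in $h$. The true period map preserves a ball of radius $O(h^2)$ about that point. Summing over targets, we find that the average cost changes by $b_jh+O(h^2)$ for some constant $b_j$. The changes due to different agents add.

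Given $\tau$, let $k_j$ be the integer nearest to $\tau/\theta_j$, and take $h_j=\tau/k_j-\theta_j$. The modified policy is $\tau$-periodic, and $|h_j|=O(\langle\tau/\theta_j\rangle/\tau)$. This proves (7) if all $b_j$ vanish. Otherwise some decoupled policy $s'$ has $J(s')<J(s)$. Applying the construction to $s'$ gives $J_{\rm per}(\tau)\le J(s')+O(1/\tau)<J(s)$ for large $\tau$, so (7) holds again.

Now let $s$ be optimal. For every $\delta>0$, every sufficiently long interval contains a $\tau$ with $\max_j\langle\tau/\theta_j\rangle\le\delta$ [8]. Taking $\tau\in[T/2,T]$ gives $\Delta(T)=o(T^{-2})$. By Dirichlet's theorem [9], infinitely many positive integers $k$ satisfy $\max_j\langle k\theta_1/\theta_j\rangle\le k^{-1/(N-1)}$. Taking $T=\tau=k\theta_1$ gives the last claim. ∎

## IV. OPTIMAL CONTROL OF ONE AGENT AND TWO TARGETS

A *pair with gap $d\in[1,2]$* consists of two scalar targets at $\pm(d/2+r)$, both with $A=a\ne0$, $Q=1$ and $G=g$. The sensing radius is $r\le1/2$. The targets are isolated, and they can be sensed only from within distance $2$ of the origin. Define
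$$\omega(t)=\frac{e^{2at}-1}{2a},\qquad F(t)=\int_0^t\omega.$$
A target that is not sensed for time $t$ reaches variance at least $\omega(t)$ and accumulates cost at least $F(t)$.

### A. Reduction to visit lengths

Given a path, let $t_1<t_2<\cdots$ be its alternating *arrival times* in the half-lines $\{s\ge d/2\}$ and $\{s\le-d/2\}$. Write $t_{k+1}-t_k=d+\ell_k$, where $\ell_k\ge0$. The speed limit has two consequences, except possibly at the first arrival.

- The target on the side opposite to arrival $k$ is not sensed on $[t_k-d,t_{k+1}]$, an interval of length $2d+\ell_k$.
- On $[t_k,t_{k+1}]$, the other target has $\eta(t_k+t)\le\max\{0,\min(t,\ell_k-t,r)\}/r$.

The second bound is attained by moving toward the target at full speed, dwelling on it if time permits, and leaving at full speed. We call this a *visit of length $\ell_k$*. A path made of such visits and full-speed crossings of the gap is a *shuttle*. This is the construction of [1, Prop. 2].

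By monotonicity, every $\tau$-periodic path that senses both targets costs at least as much as a periodic shuttle with an even number $n$ of visits and
$$\tau=\sum_{k=1}^n(d+\ell_k).\tag{8}$$

For a visit of length $\ell$ that starts with variance $p$, let $P(p,\ell)$ be the final variance of the visited target and $W(p,\ell)$ the integral of its variance.

**Proposition 4.** *Fix $a$ and $r$. As $g\to\infty$, $P$ and $W$ tend to zero uniformly for bounded $p\ge0$ and for $\ell$ in compact subsets of $(0,\infty)$. If $a<0$, they also tend to zero in $C^2([1,20]\times[3r,X])$ for every fixed $X>3r$.*

*Proof.* By (4), the variance is bounded independently of $g$. Fix a small $\delta>0$. On $[\delta,\ell-\delta]$ we have $\eta\ge\delta/r$, so the derivative of the variance is at most $O(1)-g\delta^3/r$ whenever the variance is at least $\delta$. For large $g$, the variance is therefore at most $\delta$ on $[2\delta,\ell-\delta]$, and it is $O(\delta)$ for the rest of the visit. This proves the first claim.

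For fixed $\eta$, the variance is the ratio $U/Z$ of solutions of $\dot U=aU+Z$ and $\dot Z=g\eta U-aZ$. Its dependence on the initial value thus has the form $f(p)=(c_1p+c_2)/(c_3p+c_4)$, with all $c_i\ge0$ and $c_1c_4-c_2c_3=1$. It follows that
$$0\le f'\le f/p,\qquad|f''|\le2f/p^2.\tag{9}$$
These inequalities pass to time integrals, so the first two $p$-derivatives of $P$ and $W$ tend to zero.

It remains to treat derivatives involving $\ell$. Let $y_0(p)$ and $y(p,\ell)$ be the variances at the beginning and end of the dwell. The polynomial $1+2ay-gy^2$ has roots $y_-<0<y_+\le|y_-|$, with $y_+\sim g^{-1/2}$ and $g(y_+-y_-)\ge2\sqrt g$. Integration over the dwell gives
$$\frac{y-y_+}{y-y_-}=\frac{y_0-y_+}{y_0-y_-}\,e^{-g(y_+-y_-)(\ell-2r)}.$$
By (9), $y_0$ is bounded in $C^2$. Since $\ell\ge3r$, the $C^2$ norm of $y-y_+$ is at most a power of $g$ times $e^{-2r\sqrt g}$.

Let $P_{\rm out}(y)$ and $W_{\rm out}(y)$ be the final variance and the cost of the departure from the target. By (9), their first two derivatives are $O(g)$ at the relevant values $y\sim g^{-1/2}$. The identities
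$$P=P_{\rm out}(y),\qquad\partial_\ell W=y+W_{\rm out}'(y)\,\partial_\ell y$$
show that all remaining derivatives of order at most two tend to zero. ∎

### B. The optimal cycle

For the rest of this section, take $a=-1/40$. Then $\omega(t)=20(1-e^{-t/20})$, and all steady state variances are at most $20$.

In the limit $g\to\infty$, a shuttle with equal visits of length $\ell$ costs
$$\psi_0(\ell,d)=\frac{F(2d+\ell)}{d+\ell}.$$
We have $\partial_\ell\psi_0=\chi/(d+\ell)^2$, where $\chi=(d+\ell)\,\omega(2d+\ell)-F(2d+\ell)$. At $\ell=0$, $\chi$ is negative by strict concavity of $\omega$. Its $\ell$-derivative is $(d+\ell)\omega'(2d+\ell)>0$, and its limit as $\ell\to\infty$ is $400-20d>0$.

Thus $\psi_0$ has a unique minimizer $\ell_0(d)>0$, at which $\partial_\ell^2\psi_0>0$. The minimum is at most $F(2d)/d\le4$. Implicit differentiation and the inequality $\omega(t)\ge t\omega'(t)$ give
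$$1+\ell_0'(d)=\frac{\omega(2d+\ell_0)}{(d+\ell_0)\,\omega'(2d+\ell_0)}-1\ge\frac d{d+\ell_0}>0.\tag{10}$$
Fix $r\le1/2$ and $X$ so that $\mathcal I=[3r,X]$ contains $\ell_0([1,2])$ in its interior.

The loss that we wish to measure tends to zero while $g$ stays fixed. An approximation of the optimal cost is therefore not enough, and we need exact optimality at finite gain.

**Proposition 5.** *There are positive constants $g_0,c,C,\tau_0$ with the following property. For each $g\ge g_0$, there are a function $\lambda:[1,2]\to(0,5]$ and a $C^1$ function $\theta:[1,2]\to[2,4+2X]$, with $\theta'>0$, such that for every gap $d$:*

1. *A shuttle of period $\theta(d)$ with two equal visits has cost $\lambda(d)$.*
2. *For $\tau\ge1$, every $\tau$-periodic path costs at least $\lambda(d)+c\,\tau^{-2}\langle\tau/\theta(d)\rangle^2$.*
3. *For $\tau\ge\tau_0$, some $\tau$-periodic shuttle costs at most $\lambda(d)+C\,\tau^{-2}\langle\tau/\theta(d)\rangle^2$.*

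*Proof.* Consider a periodic shuttle in steady state, with indices taken modulo $n$. Let $z_k$ be the variance of the visited target at the end of visit $k$. Put $p=ze^{-(2d+\ell)/20}+\omega(2d+\ell)$, which lies in $[1,20]$ when $z\in[0,20]$, and define
$$\mathcal R(z,\ell,\ell')=P(p,\ell'),\qquad\mathcal C(z,\ell,\ell')=F(2d+\ell)+z\,\omega(2d+\ell)+W(p,\ell').$$
Both functions increase with $z$. Following one target through an absence and the next visit gives
$$z_{k+1}=\mathcal R(z_{k-1},\ell_k,\ell_{k+1}),\qquad\text{cost per period}=\sum_k\mathcal C(z_{k-1},\ell_k,\ell_{k+1}).\tag{11}$$

By Prop. 4, there is $\varepsilon=\varepsilon(g)\to0$ that bounds $P$ on $[1,20]\times\mathcal I$. We choose it also to bound the $C^2$ norms of $P(p,\ell')$ and $W(p,\ell')$ as functions of $(z,\ell,\ell',d)\in[0,1]\times\mathcal I^2\times[1,2]$. All estimates below are uniform in $d$ and $n$.

*Step 1: equal visits.* For $\ell\in\mathcal I$, the contraction $z\mapsto\mathcal R(z,\ell,\ell)$ of $[0,1]$ has a fixed point $z(\ell,d)$, which is $O(\varepsilon)$ in $C^2$. The average cost
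$$\psi(\ell,d)=\frac{\mathcal C(z(\ell,d),\ell,\ell)}{d+\ell}$$
is thus $O(\varepsilon)$-close to $\psi_0$ in $C^2$. For large $g$, it has a unique minimizer $\ell^*(d)$ in $\mathcal I$. This minimizer is interior and converges to $\ell_0$ in $C^1$.

Set $\lambda=\psi(\ell^*,d)$, $\theta=2(d+\ell^*)$ and $z^*=z(\ell^*,d)$. Item 1 holds, and (10) gives $\theta'>0$. For item 3, use $2k$ equal visits, where $k$ is the integer nearest to $\tau/\theta$. Their length differs from $\ell^*$ by $\theta\langle\tau/\theta\rangle/(2k)$, and $\partial_\ell\psi$ vanishes at $\ell^*$.

*Step 2: all visit lengths lie in $\mathcal I$.* Let $E$ be the cost per period minus $\lambda\tau$. We use a rotated cost, as in economic predictive control [10]:
$$\mathcal L(z,\ell,\ell')=\mathcal C+\nu(\mathcal R-z)-\lambda(d+\ell).$$
Here $\nu=\mathcal C_z/(1-\mathcal R_z)$ is evaluated at $(z^*,\ell^*,\ell^*)$, and is bounded as $g\to\infty$. By (11) and periodicity,
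$$E=\sum_k\mathcal L(z_{k-1},\ell_k,\ell_{k+1}).$$
At $(z^*,\ell^*,\ell^*)$ we have $\mathcal L=\mathcal L_z=0$. Differentiating the identity $\mathcal L(z(\ell,d),\ell,\ell)=(d+\ell)(\psi-\lambda)$ shows that $\mathcal L_\ell+\mathcal L_{\ell'}=0$ there too. The linear Taylor terms therefore cancel in the cyclic sum.

Write $u_k=\ell_k-\ell^*$ and $v_k=z_k-z^*$. All $z_k$ lie in $[0,\varepsilon]$, and (11) gives
$$|v_{k+1}|\le\varepsilon\big(|v_{k-1}|+|u_k|+|u_{k+1}|\big).$$
For $\varepsilon\le1/2$, this implies $\|v\|\le4\varepsilon\|u\|$ in the Euclidean norm.

Up to $O(\varepsilon)$, the Hessian of $\mathcal L$ is that of $F(2d+\ell)+z\,\omega(2d+\ell)$. The $\ell\ell$ entry of the latter is at least $m=\frac12e^{-(4+X)/20}$, its mixed $z\ell$ entry lies in $[0,1]$, and its other entries vanish. For large $g$, Taylor's theorem gives
$$E\ge\frac m2\|u\|^2-\|u\|\|v\|-O(\varepsilon)\big(\|u\|^2+\|v\|^2\big)\ge\frac m4\|u\|^2.$$
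By (8), $\sum_ku_k=\tau-(n/2)\theta$, where $n/2$ is an integer and $n\le\tau$. Hence
$$E\ge\frac m{4n}\Big(\sum_ku_k\Big)^2\ge\frac m\tau\langle\tau/\theta\rangle^2.\tag{12}$$

*Step 3: some visit length lies outside $\mathcal I$.* The function $f(\ell)=F(2d+\ell)-\lambda(d+\ell)$ is convex, and $f(\ell^*)\le0$. Since $\lambda\to\min_\ell\psi_0$ uniformly in $d$, there is a fixed $\sigma>0$ such that $f\ge\sigma$ at both endpoints of $\mathcal I$ for all large $g$. Thus $f\ge\sigma$ outside $\mathcal I$.

Let $\mathcal D=\{k:\ell_k\notin\mathcal I\}$. Replace these lengths by $\ell^*$, and mark the quantities of the new shuttle with tildes. Step 2 gives $\tilde E\ge0$. Put $w_k=\max(0,\tilde z_k-z_k)\le\varepsilon$.

Call $k$ *clean* if neither $k$ nor $k+1$ belongs to $\mathcal D$. At most $2|\mathcal D|$ indices are not clean. For clean $k$, monotonicity and the bound on $\mathcal R_z$ give $w_{k+1}\le\varepsilon w_{k-1}$. Therefore $\sum_kw_k\le4\varepsilon|\mathcal D|$.

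Now compare the terms $\mathcal C(z_{k-1},\ell_k,\ell_{k+1})-\lambda(d+\ell_k)$ of $E$ with those of $\tilde E$. For clean $k$, the difference is at least $-21w_{k-1}$. For any other $k$, it is at least $f(\ell_k)-f(\tilde\ell_k)-21\varepsilon$. Summing gives, for large $g$,
$$E\ge\tilde E+(\sigma-126\varepsilon)|\mathcal D|\ge\sigma/2.\tag{13}$$

The average cost is $\lambda+E/\tau$, so (12) and (13) prove item 2 for paths that sense both targets. Any other path costs at least $20$. ∎

## V. LOWER BOUNDS FOR SEVERAL AGENTS

Place $N$ pairs, with gaps $d_1,\dots,d_N$ and common parameters $a,g,r$, at the centers $\bar x_j=2jD$. There are $N$ identical agents. Let $V_j$ be the sum of the two variances in pair $j$.

The agents may move between pairs. To account for this, we charge a price for the time spent near each pair, in the spirit of Lagrangian relaxations of sensor scheduling [11].

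**Proposition 6.** *Let $\lambda_j,\mu,b,K$ be positive numbers with $\lambda_j\le\mu-1$, $\omega(b)>2\mu$ and $D\ge b+K+4$. Suppose that*
$$\int_SV_j\ge\lambda_j|S|-K\tag{14}$$
*for every time interval $S$ during which at most one of the agents senses pair $j$. Then every $\tau$-periodic policy with finite cost and $\tau\ge1$ has $J\ge\sum_jJ_j$. Here each $J_j$ is either $\lambda_j+1/\tau$ or the cost on pair $j$ of a $\tau$-periodic path of one agent.*

*Proof.* Work in steady state, with time taken modulo $\tau$. Let $N_j(t)$ count the agents in the zone $(\bar x_j-D,\bar x_j+D)$. The zones are disjoint, so
$$\tau J\ge\sum_jE_j,\qquad E_j=\int_0^\tau\big[V_j+\mu(N_j-1)\big].$$
Fix $j$, and call a time *regular* if $N_j\le1$ and $V_j\le2\mu$. The regular times form a closed set. At all other times, the integrand is at least $\mu\ge\lambda_j+1$. If there is no regular time, then $E_j\ge\lambda_j\tau+1$.

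At a regular time, some agent has sensed the pair during the last $b$ time units, because $\omega(b)>2\mu$. This agent, the *owner*, is within $b+2$ of $\bar x_j$. All other agents are outside the zone. During the next $K+1$ time units, the owner stays in the zone and no other agent can sense the pair. Two regular times at most $K+1$ apart therefore have the same owner.

Remove the maximal intervals of irregular times that are longer than $K+1$, and let $k$ be their number. On each remaining block, the owner is constant, no other agent senses the pair, and $N_j\ge1$.

If $k=0$, then $E_j/\tau$ is at least the cost of the owner's path on pair $j$. If $k\ge1$, there are $k$ blocks. Applying (14) to each of them gives
$$E_j\ge\lambda_j\tau-kK+k(K+1)\ge\lambda_j\tau+1.\qquad∎$$

### A. $N$ agents and $2N$ stable targets

Take $a=-1/40$ and $r$ as in Sec. IV-B. Fix any $g\ge g_0$, set $D=1000$, and write $\theta_j=\theta(d_j)$. The following is our main result.

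**Proposition 7.** *For every $N$ and every $(d_1,\dots,d_N)\in[1,2]^N$, this instance has $J^\star=\sum_j\lambda(d_j)$. The optimum is attained by a decoupled policy in which each agent switches velocity four times per cycle. Moreover,*
$$\frac c{\tau^2}\sum_{j=1}^N\langle\tau/\theta_j\rangle^2\le J_{\rm per}(\tau)-J^\star\le\frac C{\tau^2}\sum_{j=1}^N\langle\tau/\theta_j\rangle^2.\tag{15}$$
*The lower bound holds for $\tau\ge1$ and the upper bound for $\tau\ge\tau_0$. The positive constants $c,C,\tau_0$ do not depend on $N$, $g$ or the gaps.*

*Proof.* We verify (14) with $\lambda_j=\lambda(d_j)$. Project the path of the sensing agent on $S$ onto the convex hull of the pair, which has length at most $3$. If no agent senses the pair, use any agent. Close the path in time $3$ and repeat it.

Compare the steady state of this periodic path with the original variances on $S$. For each target, the difference is initially at most $20$. Whenever it is positive, (1) shows that it decays at exponential rate at least $1/20$. The two targets thus add at most $800$ to the cost on $S$, and the closing segment costs at most $120$. By Prop. 5,
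$$\lambda_j(|S|+3)\le\int_SV_j+920.$$

Hence Prop. 6 applies with $K=920$, $\mu=6$ and $b=20$. Together with Prop. 5, and taking $c\le1$, it gives
$$J_{\rm per}(\tau)\ge\sum_j\Big(\lambda_j+\frac c{\tau^2}\langle\tau/\theta_j\rangle^2\Big).$$
Prop. 2 now implies $J^\star\ge\sum_j\lambda_j$. Assigning one agent to each pair and using items 1 and 3 of Prop. 5 gives equality and the upper bound. ∎

Equation (15) turns the choice of a common period into a problem of simultaneous rational approximation.

**Proposition 8.** *Let $N\ge2$ in the family of Prop. 7.*

1. *A policy with a common period is optimal only if all ratios $\theta_1/\theta_j$ are rational. This occurs for a null set of gap vectors.*
2. *For a dense set of gap vectors, $\Delta(T)=\Theta(T^{-2N/(N-1)})$.*
3. *For almost every gap vector, $\Delta(T)=T^{-2N/(N-1)+o(1)}$.*
4. *Let $\epsilon(T)>0$ be any function tending to zero. For a dense set of gap vectors, $\Delta(T)\ge\epsilon(T)/T^2$ along an unbounded sequence of values of $T$.*

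*Proof.* Put $\beta_j=\theta_1/\theta_j$. Since $\theta'>0$, the map from the gaps to $(\theta_1,\beta_2,\dots,\beta_N)$ is a diffeomorphism of $(1,2)^N$ onto an open set. Item 1 follows from (15).

For positive integers $k$, define
$$\delta(k)=\max_j\langle k\beta_j\rangle,\qquad\rho(T)=\min_{k\le T}\frac{\delta(k)}k.$$
We claim that, for large $T$ and uniformly in the gaps,
$$c'\rho(T)^2\le\Delta(T)\le C'\rho(T/\theta_1)^2.\tag{16}$$
For the lower bound, take $\tau\in[T/2,T]$ and let $k$ be the integer nearest to $\tau/\theta_1$. Then $\tau/(2\theta_1)\le k\le T$ and
$$\langle k\beta_j\rangle\le\langle\tau/\theta_j\rangle+\beta_j\langle\tau/\theta_1\rangle.$$
Now apply (2) and (15). For the upper bound, take a minimizer $k$ for $\rho(T/\theta_1)$, and a multiple $k'$ of it with $k'\theta_1\in[T/2,T]$. Since $\delta(k')/k'\le\delta(k)/k$, it suffices to use $\tau=k'\theta_1$ in (15).

Suppose that, for some $c_0,\gamma>0$,
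$$\delta(k)\ge c_0k^{-\gamma}\qquad\text{for all }k\ge1.\tag{17}$$
Dirichlet's theorem gives a $k\le T$ with $\delta(k)\le T^{-1/(N-1)}$. By (17), this $k$ is at least $(c_0T^{1/(N-1)})^{1/\gamma}$. Consequently,
$$c_0T^{-1-\gamma}\le\rho(T)\le c_0^{-1/\gamma}\,T^{-(1+1/\gamma)/(N-1)}.$$
Vectors satisfying (17) with $\gamma=1/(N-1)$ exist by a theorem of Perron [9, Ch. V]. They are dense, because rational translations preserve this property. By the Borel-Cantelli lemma, almost every vector satisfies (17) for every $\gamma>1/(N-1)$, with $c_0$ depending on $\gamma$. Together with (16), these facts prove items 2 and 3.

For item 4, let $\beta_2=p/q+\xi$ with $\xi\ne0$ small, and take $T=1/(2q|\xi|)$. Let $k\le T$. If $kp/q$ is an integer, then $\langle k\beta_2\rangle=k|\xi|$. Otherwise $\langle k\beta_2\rangle\ge1/(2q)$. In both cases $\delta(k)/k\ge1/(2qT)$, so
$$\Delta(T)\ge\frac{c'}{4q^2T^2}.$$
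Given $n$, all sufficiently small $\xi\ne0$ yield $T\ge n$ and $c'/(4q^2)\ge\epsilon(T)$. This holds on a punctured neighborhood of every rational, hence on a dense open set of values of $\beta_2$. By Baire's theorem, the intersection of these sets over $n$ is dense. ∎

Items 2 and 4 show that neither rate in Prop. 3 can be improved. The bound on the period also yields a bound on the number of parameters.

**Proposition 9.** *Fix an instance satisfying item 2 of Prop. 8. Consider policies with a common period, piecewise constant velocities in $\{-1,0,1\}$, and cost at most $J^\star+\epsilon$. As $\epsilon\to0$, their least number of velocity switches per period is $\Theta(\epsilon^{-(N-1)/(2N)})$.*

*Proof.* By item 2, a period of order $\epsilon^{-(N-1)/(2N)}$ is necessary. It is also achieved by the shuttles used in (16), which have $O(N\tau)$ switches in a period $\tau$. It remains to show that the number $n$ of switches must be at least proportional to $\tau$.

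On an interval without switches, an agent at rest senses at most one target. A moving agent senses each target during at most one interval, of length at most $2r$. Hence, outside a set of times whose measure is bounded by a constant $C_N$, at least $N$ targets have not been sensed for $20$ time units. At these times $V\ge N\omega(20)>12N$.

If $n=0$, all agents rest and $J\ge20N$. Otherwise $J\ge12N(1-C_Nn/\tau)$. Since $J^\star+\epsilon\le6N$ for $\epsilon\le1$, we obtain $n\ge\tau/(2C_N)$. ∎

### B. Two agents and four unstable targets

With unstable targets and very accurate sensors, the best visits are almost instantaneous. A cycle can then hardly be shortened, and lengthening it has a first-order cost. This makes the bound of Prop. 2 tight.

**Proposition 10.** *Take $N=2$ and $a=r=1/2$. There is an absolute constant $D$ with the following property. For every $T\ge2$, the instance with $d_1=1$, $d_2=1+1/T$ and sufficiently large $g$, depending on $T$, satisfies*
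$$J^\star\le51,\qquad\Delta(T)\ge\frac1{2T}.$$

*Proof.* Here $\omega(t)=e^t-1$ and $F(t)=e^t-1-t$. Put $\lambda_j=F(2d_j)/d_j\le25$. We have
$$\omega(2d_j)-\lambda_j=(e^{2d_j}-1)(1-1/d_j)+2\ge2,$$
so convexity gives
$$F(2d_j+\ell)\ge\lambda_j(d_j+\ell)+2\ell\qquad(\ell\ge0).\tag{18}$$

To verify (14), cut $S$ at the arrival times of Sec. IV-A. To each piece other than the first two and the last, assign the cost of the opposite target on $[t_k-d_j,t_{k+1}]$. By (18), this is at least $\lambda_j$ times the length of the piece. To each exceptional piece, of length $y$, assign the cost on that piece of an unsensed target, which is at least $F(y)$. The assigned targets can be taken to alternate, so no cost is counted twice. Thus (14) holds with $K=3\max_{y\ge0}(25y-F(y))$. Prop. 6 applies with $\mu=26$, $b=4$ and $D=K+8$.

Consider a policy of finite cost and period $\tau\in[T/2,T]$. If $J_j$ in Prop. 6 is the cost of a single path, that path senses both targets of the pair. By (8) and (18),
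$$J_j\ge\lambda_j+\frac{2y_j}\tau,\qquad y_j=\tau-n_jd_j\ge0,$$
where $n_j$ is a positive even integer.

Suppose this is the case for both pairs. Then $y_1-y_2=n_2-n_1+n_2/T$, with $0<n_2/T\le1$. If $n_1\ne n_2$, then $|y_1-y_2|\ge1\ge\tau/T$. If $n_1=n_2$, then $y_1\ge(\tau-y_1)/T$, so $y_1\ge\tau/(2T)$. In either case,
$$J\ge\lambda_1+\lambda_2+1/T.$$
The same bound holds if some $J_j$ equals $\lambda_j+1/\tau$.

Finally, by Prop. 4, the cost of a shuttle with equal visits of length $\ell>0$ tends to $F(2d_j+\ell)/(d_j+\ell)$ as $g\to\infty$. Choosing $\ell$ small and then $g$ large gives $J^\star\le\lambda_1+\lambda_2+1/(2T)$. ∎

All quantities on which the constant in Prop. 2 depends are bounded in these examples. The worst-case loss over such instances is therefore $\Theta(1/T)$.

## VI. CONCLUSIONS AND FUTURE WORK

A common period can prevent optimality even for identical agents and isolated scalar targets, where moving at full speed or dwelling loses nothing. In the worst case over sensor gains, the loss has order $1/T$. For a fixed instance with a decoupled optimum, it is $o(T^{-2})$, and $O(T^{-2N/(N-1)})$ along an unbounded sequence. Both rates are sharp. In the family of Sec. V-A, the separate periods suggested in [1] remove the loss entirely.

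Two questions remain open.

- Is $\Delta(T)=O(T^{-2})$ for every fixed instance? Prop. 3 requires a decoupled optimum, and the instances of Prop. 10 change with $T$.
- For bounded gains, how does the loss depend on $N$ when shared targets couple the periods of neighboring agents?
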